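\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ev}[2]{\langle #1\rangle_{#2}}
\newcommand{\Zh}{\widehat Z}
\newcommand{\stablealg}{\mathsf{StableEstimator}}
\newcommand{\densealg}{\mathsf{DenseGibbsSampler}}

\title{Dense quantum Hamiltonians are classically tractable\\ at every constant temperature}
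\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense Hamiltonians, in which each particle may interact weakly with all the
others, are a standard model for phase transitions and a standard test case for
approximation algorithms. The known polynomial-time algorithms for general dense
quantum Hamiltonians on $n$ particles determine the partition function only up
to a factor $e^{\epsilon n}$, and they do not sample from the Gibbs state.

We give a classical algorithm that approximates the partition function within a
factor $1\pm\epsilon$, and samples measurements of the Gibbs state within total
variation distance $\epsilon$, in time $\poly(n,1/\epsilon)$. It applies to every
dense $k$-local Hamiltonian at every fixed temperature in the mean-field
normalization, with no assumption of symmetry, stoquasticity or uniqueness of
phase. We also show that the best product state gives the log-partition function
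up to $O(\log n)$, which is the optimal order. The design comes from recent work
on steering diffusion models, where the Hubbard--Stratonovich transform reduces
a low-rank quadratic tilt to linear tilts. For non-commuting operators that
transform is no longer exact. We prove that its error is a bounded analytic
function of the coupling, and remove the error by extrapolation.
\end{abstract}

\section{Introduction}

Computing thermal properties of quantum many-body systems is a basic task in
physics and a leading candidate application of quantum computers. Given a
Hermitian operator $H$ on $n$ sites of dimension $q$, one would like to compute
the \emph{partition function} and to sample from the \emph{measurement
distribution} of the Gibbs state,
\[
Z(H):=\Tr e^{H},\qquad p_H(x):=\frac{\langle x|e^{H}|x\rangle}{Z(H)}
\quad(x\in[q]^n).
\]
Here the sign and the inverse temperature are absorbed into $H$. For sparse
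interactions both tasks are classically tractable at high temperature
\cite{HMS20,MH21,YL23,BLMT24}, and both become hard at a sufficiently low
constant temperature \cite{SS12,BCL24}.

This paper concerns the opposite geometry. We say that $H$ is
\emph{$\beta$-dense} if it is given as
\begin{equation}\label{eq:dense}
H=\sum_{S\subseteq[n],\ 1\le|S|\le k}h_S,\qquad \|h_S\|\le\beta\,n^{1-|S|},
\end{equation}
where $h_S$ is Hermitian and acts on the sites in $S$. This is the mean-field
normalization: energy and entropy are both of order $n$, and $\beta$ plays the
role of the inverse temperature. The terms are otherwise arbitrary. Examples
include Heisenberg models with couplings of either sign on any dense graph,
inhomogeneous pairing Hamiltonians, transverse-field Hopfield networks with a
fixed number of patterns, and, when $H$ is diagonal, Gibbs measures of dense
constraint satisfaction problems. At constant $\beta$ these systems can have
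first-order transitions, critical points, continuous families of phases and a
sign problem.

A long line of work approximates dense systems by product states, both
classically \cite{AKK99,FK99,Ris16,JKR19} and in the quantum setting
\cite{GK12,BH16,BCGW22,Ber23}. For each fixed $\epsilon>0$ it yields $\log Z(H)$
up to an additive error $\epsilon n$ in polynomial time. This is far too coarse
to compare two coexisting phases or to sample. For classical Ising models,
Koehler, Lee and Risteski \cite{KLR22} replaced the additive guarantee by a
relative one, and gave a sampler. They remark that their spectral method, unlike
the additive ones, appears to be tied to quadratic energies. To our knowledge, the
following question has remained open for two-local quantum Hamiltonians, and
even for classical three-spin interactions. \emph{Does density alone allow
polynomial-time approximate counting and sampling at every constant temperature?}

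\subsection{Contributions}

We answer the question affirmatively.

\begin{theorem}\label{thm:main}
Fix $k,q\ge2$ and $\beta\ge1$. There is a classical randomized algorithm that,
given a $\beta$-dense Hamiltonian $H$ and $\epsilon\in(0,1/2)$, runs in time
$(n/\epsilon)^{C(k,q,\beta)}$ and outputs
\begin{enumerate}
\item a number that lies in $[(1-\epsilon)Z(H),(1+\epsilon)Z(H)]$ with
probability at least $1-\epsilon$, and
\item a string $x\in[q]^n$ whose law is within total variation distance
$\epsilon$ of $p_H$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:dense} is invariant under one-site unitaries, so the
measurement may be made in any product basis. The exponent is large and we have
not optimized it. A running time polynomial in $\beta$ is impossible unless
$\mathrm{NP}\subseteq\mathrm{BPP}$ (Remark~\ref{rem:hard}).

The proof also determines the worst-case accuracy of mean-field theory. For a
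state $\rho$, let $\F_H(\rho):=\Tr(\rho H)-\Tr(\rho\log\rho)$.

\begin{theorem}\label{thm:mf}
Every $\beta$-dense Hamiltonian on $n\ge2$ sites satisfies
\[
0\le\log Z(H)-\max_{\rho=\rho_1\otimes\dots\otimes\rho_n}\F_H(\rho)
\le C(k,q,\beta)\log n .
\]
\end{theorem}

The general quantum bounds we know of \cite{BH16,Ber23} grow as a power of $n$ in
this regime. The logarithm is necessary: for the critical Curie--Weiss model the
gap is $\frac14\log n+O(1)$.

Our starting point is the algorithm of Moitra, Risteski and Rohatgi \cite{MRR26}
for steering diffusion models. They observe that all \emph{linear} tilts of their
base model are tractable. They then use the Hubbard--Stratonovich transform to
write a low-rank positive-definite quadratic tilt as a mixture of linear tilts,
indexed by a grid of polynomial size. We carry out this plan for operators in
three steps.

\paragraph{Stable Hamiltonians and their linear tilts are tractable
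(Section~\ref{sec:stable}).}
We call a Hamiltonian stable if its nonlinear part is dominated by relative
entropy. The property is unaffected by adding one-site terms, which are the
quantum analogue of linear tilts. For a stable Hamiltonian, the interpolation
from the mean-field state to the Gibbs state stays bounded in a complex strip.
Hence $O(\log(n/\epsilon))$ Taylor coefficients suffice, and we estimate them from
random subsystems of logarithmic size.

\paragraph{Every dense Hamiltonian is a low-rank quadratic tilt of a stable one
(Section~\ref{sec:penalty}).}
We find $r=O(1)$ sums of one-site operators $O_1,\dots,O_r$ such that
$H-\kappa\sum_aO_a^2$ is stable. These are the local fields felt by a few tuples
of sites. No spectral decomposition is involved, which is why the argument works
for every $k$.

\paragraph{The Hubbard--Stratonovich transform can be repaired by extrapolation
(Section~\ref{sec:dense}).}
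If $O$ commutes with $H$, then
$G(\kappa):=\sqrt{\kappa/\pi}\int e^{H-\kappa(O-z)^2}dz$ equals $e^H$ for every
$\kappa>0$. In general it does not, and the exact version of the transform
needs a time-dependent field, which is too large an object to enumerate. We prove
that $\|G(\kappa)\|_1\le5Z(H)$ on a complex disc around $0$ whose radius does not
depend on $n$. This holds in every phase. Extrapolating to $\kappa=0$ expresses
$e^H$ as a \emph{signed} combination of exponentials of stable Hamiltonians, with
only polynomial cancellation.

\subsection{Related work}

The closest quantum results are those of Bravyi, Chowdhury, Gosset and Wocjan
\cite{BCGW22} for two-local Hamiltonians and of Bergamaschi \cite{Ber23} for
$k$-local ones. Their additive error is a small fraction of the total interaction
strength. Such a guarantee remains meaningful when $\beta$ grows with $n$, a
regime that Theorem~\ref{thm:main} does not cover. Known relative-error
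algorithms need high temperature or special structure, such as ferromagnetic
couplings \cite{BG17} or permutation symmetry.

The closest classical result is \cite{KLR22}. It contains the diagonal case
$k=q=2$ of Theorem~\ref{thm:main}, and it also allows unbounded external fields
and many Ising models that are not dense. That paper treats large positive
eigenvalues by the Hubbard--Stratonovich transform, which inspired \cite{MRR26}.
It treats negative ones by recentering at a fixed point, and our expansion around
a mean-field state is in the same spirit. Rapid mixing is known for
higher-order classical interactions at high temperature \cite{AJKPV24}, and for
Ising models with one delocalized negative outlier \cite{MS25}. The reduction of
\cite{MRR26} is extended to low-rank convex rewards in \cite{MRR26b}.

Several of our tools are borrowed. Using $G(\kappa)$ in place of $e^H$ is known
in physics as the static approximation \cite{MSD72}. We bound it with the complex
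rotation that Koma and Tasaki \cite{KT92} used to prove decay of correlations.
Analytic continuation from a few Taylor coefficients is Barvinok's method
\cite{Bar16}; as in \cite{WA23}, we continue a bounded function and so need no
zero-free strip. Estimating expansion coefficients by sampling appears in
\cite{CRC25} for weakly interacting fermions. Section~\ref{sec:penalty} combines
the sampling idea of \cite{AKK99} with Maurey's empirical method, and
Lemma~\ref{lem:entropy}(b) is a weighted variant of the quantum Marton inequality
of \cite{DMTL21}. Sampling from approximate, possibly negative, marginals follows
\cite{BMS17}.

\section{Preliminaries and notation}

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and
Frobenius norms, and $\re A:=(A+A^*)/2$. For states $\omega,\rho$, let
$\ev{A}{\omega}:=\Tr(\omega A)$ and
$D(\omega\|\rho):=\Tr\omega(\log\omega-\log\rho)$. When a product state $\rho$ is
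fixed, $\bar A:=A-\ev{A}{\rho}$ is the centered version of $A$. The coefficient of
$\lambda^j$ in a power series $f$ is $[\lambda^j]f$. Unnumbered constants $C$, and
those in $O(\cdot)$ and $\poly(\cdot)$, depend only on $k,q,\beta$, and in
Section~\ref{sec:stable} also on the stability constant $K$.

\paragraph{Formal setting.}
The input is the list of matrices $h_S$, and $n\ge2$. We count arithmetic
operations on real numbers. Exponentials and logarithms of explicit matrices are
taken to be computable in time polynomial in their dimension. From
\eqref{eq:dense},
\begin{equation}\label{eq:strength}
\sum_{S\ni i}\|h_S\|\le e\beta\quad\text{for each site }i,\qquad
\sum_S\|h_S\|\le e\beta n .
\end{equation}
A \emph{prefix} is a string $y\in[q]^t$ with $0\le t\le n$. We write
$\Pi_y:=|y\rangle\langle y|\otimes I$ for the corresponding projector. Both parts
of Theorem~\ref{thm:main} will come from the following object.

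\begin{definition}
A real function $\Zh$ on prefixes is an \emph{$\eta$-estimator} for $H$ if, for
every $0\le t\le n$,
\[
\sum_{y\in[q]^t}\big|\Zh(y)-\Tr(\Pi_ye^H)\big|\le\eta\,Z(H).
\]
\end{definition}

Since $\sum_{y\in[q]^t}|\Tr(\Pi_yA)|\le\|A\|_1$, it is enough to approximate $e^H$
in trace norm by an operator whose marginals we can estimate.

\begin{definition}
A \emph{collective observable} is an operator $O=n^{-1/2}\sum_io_i$, where $o_i$
is Hermitian, acts on site $i$, and has norm at most $1$.
\end{definition}

\paragraph{Trace inequalities.}
We use the Golden--Thompson and Pinsker inequalities, H\"older's inequality for
Schatten norms, and the Gibbs variational principle. The last says that for a
full-rank state $\rho$ and Hermitian $V$,
\begin{equation}\label{eq:gibbs}
\log\Tr e^{\log\rho+V}=\max_\omega\big\{\ev{V}{\omega}-D(\omega\|\rho)\big\}.
\end{equation}
In particular $\F_H(\omega)\le\log Z(H)$ for every state $\omega$, and
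$H'\preceq H$ implies $Z(H')\le Z(H)$. Two further standard facts are proved in
Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:holder}
Let $A(t)$ be a continuous matrix-valued function, and let $U'(t)=U(t)A(t)$ with
$U(0)=I$. Then $\|U(1)\|_1\le\max_{t\in[0,1]}\Tr e^{\re A(t)}$. In particular
$\|e^A\|_1\le\Tr e^{\re A}$.
\end{lemma}

\begin{lemma}\label{lem:hellinger}
Any two states satisfy
$\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le D(\sigma\|\sigma')$.
\end{lemma}

\section{Stable Hamiltonians and their linear tilts are tractable}\label{sec:stable}

Let $\rho=\rho_1\otimes\dots\otimes\rho_n$ be a product state. Let $\E_{-i}H$ be
the operator on site $i$ obtained by taking the expectation of $H$ over all other
sites in the state $\rho$. The \emph{local field} at $i$ and the \emph{nonlinear
part} of $H$ are
\[
A_i:=\E_{-i}H-\ev{H}{\rho},\qquad N_\rho(H):=H-\ev{H}{\rho}-\sum_iA_i .
\]

\begin{definition}
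Let $K\ge1$. We call $H$ \emph{$K$-stable} if, for every full-rank product state
$\rho$ and every state $\omega$,
\[
-K\big(D(\omega\|\rho)+1\big)\le\ev{N_\rho(H)}{\omega}
\le\tfrac12D(\omega\|\rho)+K .
\]
\end{definition}

The map $N_\rho$ is linear, and it vanishes on scalars and on one-site operators.
So every linear tilt of a $K$-stable Hamiltonian is $K$-stable. In this section we
analyze $\stablealg$ (Algorithm~\ref{alg:stable}).

\begin{theorem}\label{thm:stable}
Let $H$ be $\beta$-dense and $K$-stable, and let $\eta\in(0,1/2)$. Then
$\stablealg(H,\eta)$ runs in time $\poly(n/\eta)$ and returns a function that can
be evaluated on any prefix in time $\poly(n/\eta)$. With probability at least
$1-\eta$, this function is an $\eta$-estimator for $H$.
\end{theorem}

\subsection{Interpolating from the mean-field state}

The obvious interpolation $e^{\lambda H}$ changes in size by a factor
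$e^{\Theta(n)}$. If we start instead from a mean-field fixed point, stability
removes this growth entirely.

\begin{lemma}\label{lem:strip}
Let $H$ be $\beta$-dense and $K$-stable, and set $b:=e^{-4e\beta}/q$. In time
$\poly(n)$ one can find a product state $\rho$ with all $\rho_i\succeq bI$ such
that the following holds. Define
\[
V:=H-\log\rho-\F_H(\rho),\qquad R(\lambda):=\exp(\log\rho+\lambda V).
\]
Then $V$ is $O(1)$-dense, and $\|R(\lambda)\|_1\le C$ whenever
$-1/K\le\re\lambda\le2$.
\end{lemma}

\begin{proof}
Given $\rho$, let $\rho_i^+:=e^{A_i}/\Tr e^{A_i}$. Only terms containing $i$
contribute to $A_i$, so $\|A_i\|\le2e\beta$ and $\rho_i^+\succeq bI$. Replacing
$\rho_i$ by $\rho_i^+$ increases $\F_H$ by exactly $D(\rho_i\|\rho_i^+)$. Start
from the maximally mixed state, and make such a replacement as long as some site
has $\|\rho_i-\rho_i^+\|_1>1/n$. By Pinsker's inequality each step gains at least
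$1/(2n^2)$. Since $|\F_H|=O(n)$, the process stops after $O(n^3)$ steps.

The identity $\log X-\log Y=\int_0^\infty(X+t)^{-1}(X-Y)(Y+t)^{-1}dt$ shows that
the final state satisfies $\|\log\rho_i^+-\log\rho_i\|\le1/(bn)$. The operator
$A_i$ is centered and differs from $\log\rho_i^+$ by a scalar. Therefore
\[
V-N_\rho(H)=\sum_i\overline{\log\rho_i^+-\log\rho_i},
\qquad\text{so}\qquad\|V-N_\rho(H)\|\le2 .
\]
Let $a:=\re\lambda$. By Lemma~\ref{lem:holder} and \eqref{eq:gibbs},
\[
\log\|R(\lambda)\|_1\le
2|a|+\max_\omega\big\{a\ev{N_\rho(H)}{\omega}-D(\omega\|\rho)\big\}.
\]
By stability, the maximum is at most $2K$ for $a\in[0,2]$ and at most $1$ for
$a\in[-1/K,0]$. Finally, $V=\sum_Sv_S$ with $v_S:=h_S$ for $|S|\ge2$ and
$v_{\{i\}}:=h_{\{i\}}-\log\rho_i-\F_H(\rho)/n$. Hence $V$ is $O(1)$-dense.
\end{proof}

We have $R(0)=\rho$ and $R(1)=e^{H-\F_H(\rho)}$. A function bounded on a strip is
determined at $1$, to high accuracy, by a few derivatives at $0$.

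\begin{lemma}\label{lem:continue}
For $\delta\in(0,1]$ and $\ell\ge1$, one can compute
$\gamma_0,\dots,\gamma_\ell\in[0,1]$ in time $\poly(\ell)$ with the following
property. If $f$ is an entire matrix-valued function and $\|f(\lambda)\|_1\le M$
for $-\delta\le\re\lambda\le2$, then
\[
\Big\|f(1)-\sum_{j=0}^\ell\gamma_j[\lambda^j]f\Big\|_1
\le C_\delta Me^{-\ell/C_\delta},
\]
where $C_\delta$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Set $\alpha:=1-e^{-1/\delta}$, $\varphi(w):=-\delta\log(1-\alpha w)$ and
$\varrho:=(1+\alpha)/(2\alpha)>1$. Then $\varphi(0)=0$ and $\varphi(1)=1$. For
$|w|\le\varrho$ we have $(1-\alpha)/2\le|1-\alpha w|\le2$, so $\varphi(w)$ lies in
the strip. By Cauchy's estimate, truncating the series of $f\circ\varphi$ after
degree $\ell$ changes its value at $1$ by at most $M\varrho^{-\ell}/(\varrho-1)$.
The truncated sum is $\sum_{j\le\ell}\gamma_j[\lambda^j]f$, with
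$\gamma_j:=\sum_{m\le\ell}[w^m]\varphi^j$. The coefficients of $\varphi$ are
nonnegative and sum to $1$, so $\gamma_j\in[0,1]$.
\end{proof}

\subsection{Analysis of \texorpdfstring{$\stablealg$}{StableEstimator}}

Computing $\ell$ coefficients exactly would take time $n^{O(\ell)}$, which is only
quasi-polynomial. We estimate them from small subsystems instead. Fix a prefix $y$
and write $\Pi_y=\bigotimes_i\Pi_i$. For $U\subseteq[n]$, let $\rho_U$ and $\Pi_U$
be the tensor products over $U$, and define
\begin{equation}\label{eq:gU}
g_U(\lambda):=\frac{\Tr\big[\Pi_U\exp(\log\rho_U+\lambda\sum_{S\subseteq U}v_S)\big]}
{\Tr[\Pi_U\rho_U]},\qquad
\phi_{U,j}:=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,[\lambda^j]\log g_{U'} ,
\end{equation}
with $g_\emptyset:=1$. These series have real coefficients, and $g_U(0)=1$. Let
$g:=g_{[n]}$. M\"obius inversion gives $[\lambda^j]\log g=\sum_U\phi_{U,j}$. The
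next lemma says that no single subsystem contributes much more than its share.

\begin{lemma}\label{lem:cluster}
For every prefix, every nonempty $U$ and every $j\ge1$, we have
$\binom n{|U|}|\phi_{U,j}|\le nC^j$. Moreover $\phi_{U,j}=0$ if $|U|>kj$.
\end{lemma}

The proof is a cluster expansion near $\lambda=0$; see
Appendix~\ref{app:cluster}.

\begin{algorithm}[t]
\caption{$\stablealg$: marginals of a stable Hamiltonian}\label{alg:stable}
\begin{algorithmic}[1]
\State \textbf{input:} a $\beta$-dense, $K$-stable Hamiltonian $H$ and an accuracy $\eta$.
\State Compute $\rho$ and $V$. \Comment{Lemma~\ref{lem:strip}}
\State Set $\ell:=\lceil C\log(1/\eta)\rceil$ and compute $\gamma_0,\dots,\gamma_\ell$ for $\delta=1/K$. \Comment{Lemma~\ref{lem:continue}}
\For{$1\le u\le\min(k\ell,n)$}
\State Draw a list $\mathcal U_u$ of $\poly(n/\eta)$ independent uniform $u$-subsets of $[n]$.
\EndFor
\State \textbf{return} the function that, on a prefix $y$, computes
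\[
\hat a_j:=\sum_u\binom nu\frac1{|\mathcal U_u|}\sum_{U\in\mathcal U_u}\phi_{U,j},
\qquad \hat g(\lambda):=\exp\Big(\sum_{j=1}^\ell\hat a_j\lambda^j\Big),
\]
and outputs
$\Zh(y):=e^{\F_H(\rho)}\Tr(\Pi_y\rho)\sum_{j=0}^\ell\gamma_j[\lambda^j]\hat g$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $R_j:=[\lambda^j]R$. By Lemmas~\ref{lem:strip} and~\ref{lem:continue}, a
suitable $\ell=O(\log(1/\eta))$ gives
$\|R(1)-\sum_{j\le\ell}\gamma_jR_j\|_1\le\eta/2$. Cauchy's estimate gives
$\|R_j\|_1\le CK^j$. So we can choose $\eta'\in(0,1)$, with
$1/\eta'=\poly(1/\eta)$, such that $2\eta'\sum_{j\le\ell}\|R_j\|_1\le\eta/2$.

By Lemma~\ref{lem:cluster}, $\hat a_j$ is an unbiased estimate of
$[\lambda^j]\log g$. It is a sum of at most $k\ell$ empirical means of variables
bounded by $nC^\ell=\poly(n/\eta)$. There are at most $2q^n$ prefixes. By
Hoeffding's inequality and a union bound, lists of length $\poly(n/\eta)$ ensure
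that, with probability at least $1-\eta$,
\[
\sum_{j=1}^\ell\big|\hat a_j-[\lambda^j]\log g\big|\le\eta'
\qquad\text{for all prefixes simultaneously.}
\]
Assume this event. Modulo $\lambda^{\ell+1}$ we have $\hat g=g\,e^{E}$, where the
absolute values of the coefficients of $E$ sum to at most $\eta'$. Those of
$e^E-1$ then sum to at most $e^{\eta'}-1\le2\eta'$. Hence
$\sum_{j\le\ell}|[\lambda^j](\hat g-g)|\le2\eta'\sum_{j\le\ell}|[\lambda^j]g|$.
Since $\Tr(\Pi_y\rho)\,[\lambda^j]g=\Tr(\Pi_yR_j)$, for each $t$ we obtain
\[
\sum_{y\in[q]^t}\big|\Zh(y)-\Tr(\Pi_ye^H)\big|
\le e^{\F_H(\rho)}\Big(\frac\eta2+2\eta'\sum_{j\le\ell}\|R_j\|_1\Big)
\le\eta\,Z(H).
\]

It remains to bound the cost of computing $\phi_{U,j}$. The Taylor coefficients of
$e^{X+\lambda Y}$ up to degree $\ell$ form the first block row of the exponential
of the $(\ell+1)\times(\ell+1)$ block matrix with $X$ on the diagonal and $Y$ just
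above it. The blocks have dimension at most $q^{k\ell}$, and $U$ has at most
$2^{k\ell}$ subsets. So the cost is $e^{O(\ell)}=\poly(1/\eta)$.
\end{proof}

\section{A low-rank penalty stabilizes every dense Hamiltonian}\label{sec:penalty}

We now show that constantly many collective observables account for all the
instability of a dense Hamiltonian.

\begin{theorem}\label{thm:penalty}
There is a constant $\Gamma=\Gamma(k,q,\beta)\ge1$ with the following property.
Given a $\beta$-dense $H$ and an integer $r\ge(64q^2\Gamma)^2$, one can compute
collective observables $O_1,\dots,O_r$ in time $\poly(n,r)$ such that
\begin{equation}\label{eq:penalized}
H-\sum_{a=1}^r\kappa_a(O_a-z_a)^2
\end{equation}
is $(12\Gamma+1)$-stable for all $z_1,\dots,z_r\in\R$ and all
$\kappa_1,\dots,\kappa_r\in[\Gamma/r,2\Gamma/r]$.
\end{theorem}

Throughout this section, $\rho$ is a full-rank product state, $\omega$ is an
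arbitrary state, and $D:=D(\omega\|\rho)$. We need two ways of bounding
expectations under $\omega$ in terms of $D$.

\begin{lemma}\label{lem:entropy}
For each $i$, let $X_i$ be a Hermitian operator on site $i$.
\begin{enumerate}
\item[(a)] We have
$\ev{(\sum_i\bar X_i)^2}{\omega}\le4(D+1)\sum_i\|X_i\|^2$.
\item[(b)] If $\|X_i\|\le1$, and $Y_i$ is Hermitian and acts on the sites
$1,\dots,i-1$, then
\[
\Big|\sum_i\ev{Y_i\bar X_i}{\omega}\Big|
\le4\sqrt D\,\Big(\sum_i\ev{Y_i^2}{\omega}\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Y:=\sum_i\bar X_i$ and $v:=\sum_i\|X_i\|^2$; we may assume $v>0$.
Measuring $Y$ in the state $\rho$ gives a sum of independent centered variables.
By Hoeffding's lemma this sum is subgaussian with variance proxy $v$, so
$\Tr(\rho\,e^{Y^2/(4v)})\le\sqrt2$. Now \eqref{eq:gibbs} and Golden--Thompson give
$\ev{Y^2}{\omega}/(4v)\le D+\log\sqrt2$.

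(b) Let $\omega_{\le i}$ be the marginal of $\omega$ on the first $i$ sites. Put
$\sigma:=\omega_{\le i}$, $\sigma':=\omega_{\le i-1}\otimes\rho_i$ and
$D_i:=D(\sigma\|\sigma')$. The entropies telescope, so $\sum_iD_i=D$. The operator
$M:=Y_i\bar X_i$ has mean zero under $\sigma'$. It satisfies $M^2\preceq4Y_i^2$,
and $Y_i^2$ has the same mean under $\sigma$, $\sigma'$ and $\omega$. Write
\[
\sigma-\sigma'=(\sqrt\sigma-\sqrt{\sigma'})\sqrt\sigma
+\sqrt{\sigma'}(\sqrt\sigma-\sqrt{\sigma'}).
\]
Then Cauchy--Schwarz and Lemma~\ref{lem:hellinger} give
\[
|\ev{M}{\omega}|=|\Tr(\sigma-\sigma')M|
\le\sqrt{D_i}\,\big(\ev{M^2}{\sigma}^{1/2}+\ev{M^2}{\sigma'}^{1/2}\big)
\le4\sqrt{D_i}\,\ev{Y_i^2}{\omega}^{1/2}.
\]
Sum over $i$ and apply Cauchy--Schwarz once more.
\end{proof}

Fix a basis $P_1,\dots,P_{q^2}$ of the Hermitian $q\times q$ matrices with
$\|P_\alpha\|\le1$, and let $P_{i\alpha}$ denote $P_\alpha$ acting on site $i$.
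The next lemma bounds the nonlinear part of $H$, whatever its degree, by an
average of squares. It is important that the squares are chosen independently of
$\rho$.

\begin{lemma}\label{lem:fields}
There is a constant $\Gamma\ge1$ such that, given a $\beta$-dense $H$, one can
compute in time $\poly(n)$ a distribution $\mathcal O$ on $\poly(n)$ collective
observables satisfying, for all $\rho$ and $\omega$,
\[
|\ev{N_\rho(H)}{\omega}|\le\tfrac14D+\Gamma\,\E_{O\sim\mathcal O}\ev{\bar O^2}{\omega}.
\]
Each of these observables has the form $\sum_{i,\alpha}u_{i\alpha}P_{i\alpha}$ for
a real vector $u$ with $\|u\|_2\le1$.
\end{lemma}

\begin{proof}
Expanding each $h_S$ in the basis gives
\[
H=C_0\sum_{j=1}^k\ \sum_{\alpha\in[q^2]^j}\ \sum_{i\in[n]^j}
n^{1-j}\,T_\alpha(i)\,P_{i_1\alpha_1}\cdots P_{i_j\alpha_j}.
\]
Here $C_0\ge1$ is a constant, $T_\alpha(i)\in[-1,1]$, and $T_\alpha(i)=0$ unless
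$i_1<\dots<i_j$. Consider one monomial $X_1\cdots X_j$ with
$X_l=P_{i_l\alpha_l}$, and let $m_l:=\ev{X_l}{\rho}$. Telescoping gives
\[
X_1\cdots X_j-m_1\cdots m_j
=\sum_{p'}X_1\cdots X_{p'-1}\,\bar X_{p'}\,m_{p'+1}\cdots m_j .
\]
The sum of the local fields of the monomial is the same expression with
$X_1\cdots X_{p'-1}$ replaced by $m_1\cdots m_{p'-1}$. Subtracting it and
telescoping again, we get
\begin{equation}\label{eq:telescope}
N_\rho(X_1\cdots X_j)=\sum_{p<p'}
\Big(X_1\cdots X_{p-1}\prod_{l>p,\ l\ne p'}m_l\Big)\bar X_p\,\bar X_{p'} .
\end{equation}

Call $\theta=(j,\alpha,p,p')$ with $1\le p<p'\le j\le k$ a \emph{type}, and let
$\Theta$ be the number of types. For a type $\theta$ and a tuple
$s=(i_l)_{l\ne p}\in[n]^{j-1}$, define the collective observable
\[
O_{\theta,s}:=n^{-1/2}\sum_{i_p\in[n]}T_\alpha(i)\,P_{i_p\alpha_p}.
\]
Let $\mathcal O$ choose $\theta$ uniformly and then $s$ uniformly. Let
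$W_{\theta,s}$ be the bracket in \eqref{eq:telescope}, or $0$ if $s$ is not
increasing. It does not depend on $i_p$, is Hermitian, and has norm at most $1$.
Summing \eqref{eq:telescope} over all monomials gives
\[
N_\rho(H)=C_0\sum_\theta\sum_{l=1}^nY_{\theta,l}\,\bar P_{l\alpha_{p'}},\qquad
Y_{\theta,l}:=\frac1{\sqrt n}\cdot\frac1{n^{j-2}}
\sum_{s:\ i_{p'}=l}W_{\theta,s}\,\bar O_{\theta,s}.
\]
In the last sum, $W_{\theta,s}$ and $\bar O_{\theta,s}$ act on disjoint sets of
sites, all smaller than $l$. So their product is Hermitian, and its square is at
most $\bar O_{\theta,s}^2$. The sum has $n^{j-2}$ terms and the square is operator
convex, so $\sum_lY_{\theta,l}^2\preceq\E_s\bar O_{\theta,s}^2$. Applying
Lemma~\ref{lem:entropy}(b) to each type,
\[
|\ev{N_\rho(H)}{\omega}|
\le4C_0\Theta\sqrt D\,\big(\E_{O\sim\mathcal O}\ev{\bar O^2}{\omega}\big)^{1/2}.
\]
The claim follows with $\Gamma:=(4C_0\Theta)^2$.
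\end{proof}

It remains to replace $\mathcal O$ by a sample of constant size.

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Identify each observable in Lemma~\ref{lem:fields} with its vector $u$, and let
$Q:=\E_{\mathcal O}[uu^\top]$. Choose $u_1,\dots,u_r$ from the support one at a
time, so that $u_a$ minimizes $\|\sum_{a'\le a}(u_{a'}u_{a'}^\top-Q)\|_2^2$. A
random choice would increase this quantity by at most $1$ in expectation. So
$\Delta:=Q-\frac1r\sum_au_au_a^\top$ satisfies $\|\Delta\|_2\le r^{-1/2}$. Let
$O_a$ be the observable of $u_a$. Then
\[
\E_{\mathcal O}\bar O^2-\frac1r\sum_a\bar O_a^2
=\Sigma+2\sum_\alpha\sum_iY_{i\alpha}\bar P_{i\alpha},\qquad
Y_{i\alpha}:=\sum_{l<i}\sum_{\alpha'}\Delta_{i\alpha,l\alpha'}\bar P_{l\alpha'},
\]
where $\Sigma$ collects the same-site terms. For any collective observable, the
same-site part of $\bar O^2$ is $\frac1n\sum_i\bar o_i^2$, which lies between $0$
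and $4$. Hence $\|\Sigma\|\le4$. Lemma~\ref{lem:entropy}(a) gives
$\ev{Y_{i\alpha}^2}{\omega}\le4q^2(D+1)\sum_{l,\alpha'}\Delta_{i\alpha,l\alpha'}^2$.
We apply Lemma~\ref{lem:entropy}(b) for each $\alpha$, and then Cauchy--Schwarz
over $\alpha$, to get
\[
\E_{\mathcal O}\ev{\bar O^2}{\omega}
\le\frac1r\sum_a\ev{\bar O_a^2}{\omega}+4+\frac{16q^2}{\sqrt r}(D+1).
\]
By Lemma~\ref{lem:fields} and the assumption on $r$,
\begin{equation}\label{eq:upper}
\ev{N_\rho(H)}{\omega}
\le\tfrac12D+\frac\Gamma r\sum_a\ev{\bar O_a^2}{\omega}+4\Gamma+\tfrac14 .
\end{equation}

Let $H'$ be the Hamiltonian \eqref{eq:penalized}. For every collective $O$ and
every $z$, we have $N_\rho((O-z)^2)=\bar O^2-\frac1n\sum_i\bar o_i^2$. This lies
between $\bar O^2-4$ and $\bar O^2$. Since $\kappa_a\ge\Gamma/r$ and
$\sum_a\kappa_a\le2\Gamma$, inequality \eqref{eq:upper} gives
$\ev{N_\rho(H')}{\omega}\le\frac12D+12\Gamma+\frac14$. For the other direction,
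Lemma~\ref{lem:entropy}(a) gives $\ev{\bar O^2}{\omega}\le4(D+1)$ for every
collective $O$. Together with Lemma~\ref{lem:fields}, this yields
$\ev{N_\rho(H')}{\omega}\ge-\frac14D-12\Gamma(D+1)$.
\end{proof}

\section{All dense Hamiltonians are tractable}\label{sec:dense}

For fixed couplings $\kappa_a$, the Hamiltonians \eqref{eq:penalized} are linear
tilts of a single stable Hamiltonian, up to scalars. In this section we recover
$e^H$ from them.

\begin{theorem}\label{thm:mixture}
There are constants $\beta',K,C$, depending only on $k,q,\beta$, with the
following property. Let $H$ be $\beta$-dense, let $\eta\in(0,1/2)$, and suppose
that $n\ge C\log(n/\eta)$. Set $M:=(n/\eta)^C$. In time $\poly(n/\eta)$ one can
compute at most $M$ pairs $(c_j,H_j)$, with $c_j\in\R$, such that
\[
\Big\|e^H-\sum_jc_je^{H_j}\Big\|_1\le\eta\,Z(H),\qquad\sum_j|c_j|\le M,
\]
and each $H_j$ is $\beta'$-dense, is $K$-stable, and satisfies $H_j\preceq H$.
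\end{theorem}

\subsection{The Hubbard--Stratonovich transform without commutativity}

The following lemma is the main step. It makes no assumption about the phase of
$H$. The observable $O$ may fluctuate on the scale $\sqrt n$ in the Gibbs state.
However, the error of the transform depends only on how much $O$ \emph{varies in
imaginary time}, and density keeps that variation of order one.

\begin{lemma}\label{lem:hs}
There is a constant $c=c(k,q,\beta)\in(0,1]$ with the following property. Let $H$
be $\beta$-dense and let $O$ be collective. Then
\[
G(\kappa):=\sqrt{\frac\kappa\pi}\int_\R e^{H-\kappa(O-z)^2}\,dz\qquad(\kappa>0)
\]
extends to an entire function with $G(0)=e^H$, and $\|G(\kappa)\|_1\le5Z(H)$ for
all complex $\kappa$ with $|\kappa|\le c$.
\end{lemma}

\begin{proof}
\emph{Path expansion.} Work in a product basis that diagonalizes every $o_i$, and
let $o(x)\in[-\sqrt n,\sqrt n]$ be the eigenvalue of $O$ at $x$. A \emph{path}
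$\xi$ from $x$ to $x'$ consists of basis states $x=x_0,x_1,\dots,x_m=x'$, not
necessarily distinct, and times $0=t_0<t_1<\dots<t_m<t_{m+1}=1$. Give these paths
the complex measure $w_{xx'}(d\xi):=\prod_{l=1}^mH_{x_{l-1}x_l}\,dt_l$, summed
over $m\ge0$. Each row of $h_S$ has absolute sum at most $q^k\|h_S\|$. By
\eqref{eq:strength}, the total variations of the measures $w_{xx'}$ therefore sum
to at most $q^n\exp(q^ke\beta n)$.

Let $o_\xi(t):=o(x_l)$ for $t\in[t_l,t_{l+1})$. For any function $f$, the Dyson
series reads
\[
\big(e^{H+f(O)}\big)_{xx'}
=\int\exp\Big(\int_0^1f(o_\xi(t))\,dt\Big)w_{xx'}(d\xi).
\]
Taking $f(o)=-\kappa(o-z)^2$ and integrating over $z$ gives
\begin{equation}\label{eq:variance}
G(\kappa)_{xx'}=\int e^{-\kappa v(\xi)}\,w_{xx'}(d\xi),\qquad
v(\xi):=\int_0^1o_\xi^2\,dt-\Big(\int_0^1o_\xi\,dt\Big)^2\in[0,n].
\end{equation}
The right-hand side is entire in $\kappa$ and equals $(e^H)_{xx'}$ at $\kappa=0$.

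\emph{A random change of frame.} Fix a complex $\kappa$ with $|\kappa|\le1/2$, and
choose $s$ with $s^2=-2\kappa$. Let $(B_t)_{t\in[0,1]}$ be a standard Brownian
bridge, and solve
\[
U'(t)=U(t)\,e^{sB_tO}He^{-sB_tO},\qquad U(0)=I .
\]
The Dyson series for this equation is
$U(1)_{xx'}=\int e^{sX(\xi)}w_{xx'}(d\xi)$, where
\[
X(\xi):=\sum_{l=1}^mB_{t_l}\big(o(x_{l-1})-o(x_l)\big)
=\sum_{l=0}^mo(x_l)\big(B_{t_{l+1}}-B_{t_l}\big).
\]
The second equality uses $B_0=B_1=0$. Thus $X(\xi)=\int o_\xi\,dB$ is a centered
Gaussian with variance $v(\xi)$. Comparing with \eqref{eq:variance}, we conclude
that
\[
G(\kappa)=\E\,U(1).
\]
Also $(\E|e^{sX(\xi)}|^2)^{1/2}\le e^n$, and $Z(H)\ge e^{-e\beta n}$. Bounding the
trace norm by the sum of the absolute values of the entries, and using
Minkowski's inequality, we obtain a constant $C_1$ such that
\begin{equation}\label{eq:crude}
\big(\E\|U(1)\|_1^2\big)^{1/2}\le e^{C_1n}Z(H).
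\end{equation}

\emph{Typical bridges.} Let $B^*:=\max_t|B_t|$, and suppose that
$|s|B^*\le\sqrt n$. Fix $t$ and write $sB_t=a+ia'$ with $a,a'$ real. Let
$\ad_OA:=OA-AO$. Then
\[
\re\big(e^{sB_tO}He^{-sB_tO}\big)
=e^{ia'O}\big(\cosh(a\ad_O)H\big)e^{-ia'O}.
\]
In particular the term of first order in $a$, whose norm can be of order
$|a|\sqrt n$, has dropped out. The map $\ad_O$ preserves the set of operators
acting on $S$, and has norm at most $2k/\sqrt n$ on it. Since $|a|\le\sqrt n$,
\[
\|\cosh(a\ad_O)H-H\|\le\big(\cosh(2ka/\sqrt n)-1\big)\,e\beta n\le C_2a^2
\]
for a constant $C_2$. Unitary conjugation does not change the trace of an
exponential. So Lemma~\ref{lem:holder} gives
\begin{equation}\label{eq:typical}
\|U(1)\|_1\le Z(H)\exp\big(C_2|s|^2(B^*)^2\big).
\end{equation}

\emph{Combining the bounds.} Let $c:=1/(2\max(1,C_1,C_2))$ and $|\kappa|\le c$. The
reflection principle gives $\Pr[B^*>\tau]\le2e^{-2\tau^2}$, and hence
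$\E\,e^{(B^*)^2}\le3$. We use \eqref{eq:typical} when $|s|B^*\le\sqrt n$. On the
complementary event we use Cauchy--Schwarz and \eqref{eq:crude}. For $\kappa\ne0$
this gives
\[
\|G(\kappa)\|_1\le3Z(H)+\sqrt2\,e^{-n/|s|^2}e^{C_1n}Z(H)\le5Z(H).\qedhere
\]
\end{proof}

We can now extrapolate from positive couplings to $\kappa=0$, and then place $z$
on a grid.

\begin{lemma}\label{lem:onestep}
There is an absolute constant $C_*$ with the following property. In the setting of
Lemma~\ref{lem:hs}, let $0<\kappa\le c/44$ and $\eta\in(0,1/2)$, and suppose that
$\kappa n\ge C_*\log(1/\eta)$. In time $\poly(n/\eta)$ one can compute at most
$(n/\eta)^{C_*}$ real triples $(c_j,\kappa_j,z_j)$, with
$\kappa_j\in[\kappa,2\kappa]$, $|z_j|\le2\sqrt n$ and
$\sum_j|c_j|\le(n/\eta)^{C_*}$, such that
\[
\Big\|e^H-\sum_jc_je^{H-\kappa_j(O-z_j)^2}\Big\|_1\le\eta\,Z(H).
\]
\end{lemma}

\begin{proof}
Write $Z:=Z(H)$ and $m:=\lceil\log_2(2/\eta)\rceil$. For $0\le i\le m$, take the
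nodes $\nu_i:=\kappa(1+i/m)$ and the Lagrange weights
$L_i:=\prod_{l\ne i}\nu_l/(\nu_l-\nu_i)$. Then $\sum_iL_iT(\nu_i)=T(0)$ for every
polynomial $T$ of degree at most $m$, and
\[
\sum_i|L_i|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}=\frac{(4m)^m}{m!}\le11^m .
\]
Let $T$ be the Taylor polynomial of $G$ of degree $m$ at $0$. Since
$\nu_i\le c/22$, Lemma~\ref{lem:hs} and Cauchy's estimate give
$\|G(\nu_i)-T(\nu_i)\|_1\le5Z\sum_{l>m}22^{-l}\le22^{-m}Z$. Therefore
\[
\Big\|e^H-\sum_iL_iG(\nu_i)\Big\|_1\le2^{-m}Z\le\eta Z/2 .
\]

It now suffices to approximate each $G(\nu_i)$ within $22^{-m}Z$. For
$|z|\ge2\sqrt n$ we have $(O-z)^2\succeq(|z|-\sqrt n)^2$. So this range of $z$
contributes at most $e^{-\kappa n}Z$ in trace norm, which is at most $22^{-m}Z/2$
if $C_*$ is large. For $|z|\le2\sqrt n$, Duhamel's formula and H\"older's
inequality give
\[
\big\|\partial_ze^{H-\nu_i(O-z)^2}\big\|_1\le2\nu_i\|O-z\|\,Z\le\sqrt n\,Z .
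\]
A Riemann sum with mesh $\tau$ thus has error at most $4n\tau Z$. A mesh
$\tau\le22^{-m}/(8n)$ completes the approximation. The number of terms and the sum
of the absolute values of their coefficients are both $\poly(n,2^m)$, with an
absolute exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
We first fix the constants. Take $\Gamma$ from Theorem~\ref{thm:penalty}, and set
$K:=12\Gamma+1$ and $\beta':=\beta+18\Gamma$. Let $c$ be the constant of
Lemma~\ref{lem:hs} for density $\beta'$. Choose a constant integer
$r\ge\max((64q^2\Gamma)^2,44\Gamma/c)$, set $\kappa:=\Gamma/r$, and compute
$O_1,\dots,O_r$ by Theorem~\ref{thm:penalty}.

If $O$ is collective and $|z|\le2\sqrt n$, then
\[
(O-z)^2=\sum_i\Big(\frac{o_i^2}n-\frac{2zo_i}{\sqrt n}+\frac{z^2}n\Big)
+\frac2n\sum_{i<l}o_io_l
\]
is $9$-dense. So subtracting from $H$ at most $r$ such squares, with coefficients
in $[\kappa,2\kappa]$, leaves a $\beta'$-dense Hamiltonian. This Hamiltonian is at
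most $H$, so its partition function is at most $Z(H)$.

Start from the list consisting of $(1,H)$, and let $M_0:=1$. At stage
$a=1,\dots,r$, expand each Hamiltonian in the list by Lemma~\ref{lem:onestep},
with observable $O_a$ and accuracy $\eta_a:=\eta/(rM_{a-1})$. By induction, the
number of terms and the sum of the absolute values of the coefficients are then at
most $M_a:=M_{a-1}(n/\eta_a)^{C_*}$. The stage adds an error of at most
$M_{a-1}\eta_aZ(H)=\eta Z(H)/r$. Since $r$ is constant, $M_r=\poly(n/\eta)$ and
$\log(1/\eta_a)=O(\log(n/\eta))$. So the hypothesis of Lemma~\ref{lem:onestep}
holds at every stage if $C$ is large. The final Hamiltonians have the form
\eqref{eq:penalized}, so they are $K$-stable.
\end{proof}

\subsection{Analysis of \texorpdfstring{$\densealg$}{DenseGibbsSampler}}

Because the coefficients $c_j$ have both signs, we cannot sample an index $j$
first, as one does in the commutative case. We combine the marginals instead, and
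sample one site at a time.

\begin{algorithm}[t]
\caption{$\densealg$: counting and sampling for a dense Hamiltonian}\label{alg:dense}
\begin{algorithmic}[1]
\State \textbf{input:} a $\beta$-dense Hamiltonian $H$ and an accuracy $\epsilon$.
\State Set $\eta:=\epsilon/(3n)$. If $n<C\log(n/\eta)$, compute $e^H$ explicitly and answer exactly.
\State Compute the pairs $(c_j,H_j)$ and the bound $M$. \Comment{Theorem~\ref{thm:mixture}}
\State Set $\Zh_j\gets\stablealg(H_j,\eta/M)$ for each $j$, and $\Zh:=\sum_jc_j\Zh_j$. \Comment{Algorithm~\ref{alg:stable}}
\For{$t=1,\dots,n$}
\State Draw $x_t\in[q]$ with probability proportional to $\max(\Zh(x_1,\dots,x_t),0)$, or uniformly if all these weights vanish.
\EndFor
\State \textbf{return} $\Zh(\emptyset)$ and $(x_1,\dots,x_n)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Algorithm~\ref{alg:dense}. If $n<C\log(n/\eta)$, the exact computation takes
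time $q^{O(n)}=\poly(n/\epsilon)$. Otherwise the running time is
$\poly(n/\epsilon)$ by Theorems~\ref{thm:stable} and~\ref{thm:mixture}.

By a union bound, with probability at least $1-\eta$ every $\Zh_j$ is an
$(\eta/M)$-estimator for $H_j$. Assume this event. Since $Z(H_j)\le Z(H)$ and
$\sum_j|c_j|\le M$, the function $\Zh$ is a $2\eta$-estimator for $H$. The empty
prefix gives the first claim.

For the second claim, note that nonzero nonnegative vectors $u,\hat u$ satisfy
\[
\|u\|_1\cdot\mathrm{TV}\Big(\frac u{\|u\|_1},\frac{\hat u}{\|\hat u\|_1}\Big)
\le\|u-\hat u\|_1 .
\]
If $\hat u=0$, the same bound holds with any distribution in the second argument.
For a prefix $y$, apply this to $u_a:=p_H(ya)$ and
$\hat u_a:=\max(\Zh(ya),0)/Z(H)$, where $p_H$ also denotes the marginals on
prefixes. Couple the algorithm with an exact sample, one site at a time. The
probability that they first disagree at site $t$ is at most
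\[
\sum_{y\in[q]^t}\big|p_H(y)-\Zh(y)/Z(H)\big|\le2\eta .
\]
Including the failure event, the total variation distance is at most
$2n\eta+\eta\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
The lower bound is the variational principle. The maximally mixed state shows that
the gap is at most $2e\beta n$, so we may assume that $n$ exceeds any given
constant. Apply Theorem~\ref{thm:mixture} with $\eta=1/4$ and take traces. Some $j$
then has $Z(H)\le\poly(n)\,Z(H_j)$. Lemma~\ref{lem:strip} at $\lambda=1$ gives a
product state $\rho$ with $Z(H_j)\le Ce^{\F_{H_j}(\rho)}$. Finally,
$\F_{H_j}(\rho)\le\F_H(\rho)$ because $H_j\preceq H$.
\end{proof}

\begin{remark}\label{rem:hard}
A standard blow-up argument shows that, for any fixed $\delta>0$, approximating
$Z(H)$ within a factor $2$ is NP-hard for $n^\delta$-dense classical Ising models.
Take a graph on $N$ vertices whose maximum cut has size $\mu$. Replace each vertex
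by a block of $n/N$ spins, where $n=\poly(N)$ satisfies $n^\delta\ge2N^2$. Let $H$
be $2N^2/n$ times the number of disagreeing pairs of spins in adjacent blocks. This
energy is multilinear in the block magnetizations, so its maximum is $2n\mu$. Hence
$2n\mu\le\log Z(H)\le2n\mu+n\log2$, and an estimate of $Z(H)$ determines $\mu$.
\end{remark}

\section{Conclusion}

We have shown that, at any fixed temperature, neither phase transitions nor the
sign problem prevent classical counting and sampling for dense quantum
Hamiltonians. The reduction from low-rank quadratic tilts to linear tilts survives
the loss of commutativity, provided that the mixture is allowed to have signed
weights.

Our exponent grows rapidly with $\beta$, in part because the collective
observables are removed one at a time. We do not know whether a running time of the
form $f(k,q,\beta)\cdot(n/\epsilon)^{O(k)}$ is possible. The proof also uses the
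termwise bound \eqref{eq:dense}, including for the one-site terms. It does not
cover unbounded fields, power-law couplings or sparse expanders. In the last case
product states have an extensive error, so a different starting point for the
interpolation would be needed.

\appendix

\section{Omitted details from Section~\ref{sec:stable}}\label{app:cluster}

We prove Lemma~\ref{lem:cluster}. Recall that $\rho_i\succeq bI$, and that
$\|v_S\|\le\beta''n^{1-|S|}$ for a constant $\beta''$. Give each term its own
complex variable $t_S$. Let $g_U(\mathbf t)$ be defined as in \eqref{eq:gU}, with
$\sum_{S\subseteq U}t_Sv_S$ in place of $\lambda\sum_{S\subseteq U}v_S$. A family
of subsets of $[n]$ is \emph{connected} if its intersection graph is connected. We
begin with the usual high-temperature estimate, in a form that allows unbounded
degree and the projectors $\Pi_i$.

\begin{lemma}\label{lem:zerofree}
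There is a constant $\delta_0>0$ with the following property. Suppose that
$\sum_{S:\,i\in S\subseteq U}|t_S|\|v_S\|\le\delta_0$ for all $i\in U$. Then
$g_U(\mathbf t)\ne0$, and the branch of the logarithm that vanishes at
$\mathbf t=0$ satisfies $|\log g_U(\mathbf t)|\le|U|$.
\end{lemma}

\begin{proof}
Let $W(s):=\rho_U^s\big(\sum_{S\subseteq U}t_Sv_S\big)\rho_U^{-s}$ and
$\psi(A):=\Tr(A\rho_U\Pi_U)/\Tr(\rho_U\Pi_U)$. The Dyson series gives
\[
g_U(\mathbf t)=\sum_{m\ge0}\int_{0<s_1<\dots<s_m<1}
\psi\big(W(s_1)\cdots W(s_m)\big)\,ds .
\]
The operator $\rho_U^sv_S\rho_U^{-s}$ acts on $S$ and has norm at most
$b^{-k}\|v_S\|$. Since $\|\rho_i\Pi_i\|_1\le1$ and $\Tr(\rho_i\Pi_i)\ge b$, we have
$|\psi(A)|\le b^{-l}\|A\|$ whenever $A$ acts on $l$ sites. Hence the coefficients
of $g_U$ are bounded in absolute value by those of
$\exp(b^{-2k}\sum_St_S\|v_S\|)$.

For a family $\cC$ of subsets of $U$, let $w(\cC)$ be the sum of the monomials of
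$g_U$ whose set of variables is exactly $\{t_S:S\in\cC\}$. It does not depend on
$U$, and
\[
|w(\cC)|\le2^{-k|\cC|}\prod_{S\in\cC}a_S,\qquad
a_S:=2^k\big(e^{b^{-2k}|t_S|\|v_S\|}-1\big).
\]
If the nonzero variables fall into two groups that involve disjoint sets of sites,
then $g_U$ factorizes. So $w$ is multiplicative over connected components. Sorting
the families by the component that covers a given site $i$, we get
\begin{equation}\label{eq:recursion}
g_U=g_{U\setminus\{i\}}+\sum_{\cC}w(\cC)\,g_{U\setminus\bigcup\cC},
\end{equation}
where $\cC$ ranges over the nonempty connected families in $U$ that cover $i$.

Choose $\delta_0$ so that the hypothesis implies
$\sum_{S\ni i}a_S\le(2/3)^k\log(3/2)$ for all $i$, where all sets lie in $U$. Let
$\Lambda_m$ be the maximum over $i$ of $1+\sum_\cC\prod_{S\in\cC}a_S$, with the sum
restricted to families as in \eqref{eq:recursion} that have at most $m$ members.
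Such a family consists of its members that contain $i$, together with smaller
connected families attached at distinct other sites of those members. Starting
from $\Lambda_0=1$, induction gives
\[
\Lambda_m\le\max_i\prod_{S\ni i}\big(1+a_S\Lambda_{m-1}^{k-1}\big)\le\frac32 .
\]

We now show by induction on $|U|$ that $g_U\neq0$ and
$|g_U/g_{U\setminus\{i\}}-1|\le1/2$ for all $i\in U$. The hypothesis of the lemma
passes to subsets of $U$. So the induction hypothesis gives
$|g_{U\setminus\bigcup\cC}|\le2^{k|\cC|}|g_{U\setminus\{i\}}|$. By
\eqref{eq:recursion},
\[
|g_U/g_{U\setminus\{i\}}-1|\le\sum_\cC\prod_{S\in\cC}a_S\le\frac12 .
\]
Thus $\log g_U$ is a sum of $|U|$ principal logarithms, each of modulus at most
$\log2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Let $u:=|U|$ and
$\Phi(\mathbf t):=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\log g_{U'}(\mathbf t)$.
By inclusion--exclusion, $\Phi$ consists of those monomials of $\log g_U$ whose
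sets have union exactly $U$. A monomial of degree $j$ covers at most $kj$ sites, so
$\phi_{U,j}=0$ when $u>kj$. By the factorization property above, only monomials
whose sets form a connected family occur in $\log g_U$. A connected family with
union $U$ satisfies $\sum_S(|S|-1)\ge u-1$.

Now substitute $t_S=\lambda\zeta^{|S|-1}$. By the last observation, $\Phi$ vanishes
to order at least $u-1$ at $\zeta=0$. For $|\zeta|\le n/u$ and $i\in U$,
\[
\sum_{S:\,i\in S\subseteq U}|t_S|\|v_S\|
\le|\lambda|\,\beta''\sum_{l=0}^{k-1}\binom{u-1}{l}u^{-l}\le e\beta''|\lambda| .
\]
So for $|\lambda|\le\lambda_0:=\delta_0/(e\beta'')$, Lemma~\ref{lem:zerofree} shows
that $\Phi$ is analytic and bounded by $u2^u$ on this disc in $\zeta$. By the
Schwarz lemma, its modulus at $\zeta=1$ is at most $u2^u(u/n)^{u-1}$. Cauchy's
estimate in $\lambda$, together with $\binom nu\le(en/u)^u$, now gives for
$u\le kj$
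\[
\binom nu|\phi_{U,j}|\le n(2e)^u\lambda_0^{-j}
\le n\big((2e)^k/\lambda_0\big)^j .\qedhere
\]
\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
Write $A(t)=X(t)+iY(t)$ with $X(t)$ and $Y(t)$ Hermitian. The product formula gives
\[
U(1)=\lim_{N\to\infty}\prod_{l=1}^Ne^{X(l/N)/N}e^{iY(l/N)/N}.
\]
The second exponential in each factor is unitary. So the $l$-th factor has Schatten
$N$-norm $(\Tr e^{X(l/N)})^{1/N}$. H\"older's inequality bounds the trace norm of
the product by the product of these numbers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hellinger}]
We may assume that $D(\sigma\|\sigma')$ is finite. Take spectral decompositions
$\sigma=\sum_ap_a|e_a\rangle\langle e_a|$ and
$\sigma'=\sum_lp'_l|f_l\rangle\langle f_l|$. Draw $(a,l)$ with probability
$p_a|\langle e_a|f_l\rangle|^2$. Since $-\log x\ge1-x$,
\[
D(\sigma\|\sigma')=-2\,\E\log\sqrt{p'_l/p_a}
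\ge2-2\,\E\sqrt{p'_l/p_a}
=2-2\Tr\sqrt\sigma\sqrt{\sigma'}
=\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2 .\qedhere
\]
\end{proof}

\end{document}
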